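\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\pa}{\partial}
\newcommand{\dn}{\partial_\nu}
\newcommand{\ep}{\varepsilon}
\newcommand{\hw}{\widehat w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Boundary control of the mushy region in the two-phase Stefan problem:
attainable shapes and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
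\maketitle

\begin{abstract}
\noindent We consider the two-phase Stefan problem in a smooth bounded domain
$\Om\subset\R^d$, $d\ge2$, initially filled with a mixture of ice and water in
which both fractions are bounded away from zero. The controller $u$ is the heat
flux through an open part $\Gamma_0$ of the boundary. We prove that the mushy
region at a given time $T$ can be placed between a compact set $K$ and an
arbitrary neighbourhood of $K$ if and only if every component of
$\Ob\setminus K$ meets $\Gamma_0$. The same holds under the constraint $|u|\le1$
if the time is free. Under this constraint, the minimal time $T_\delta$ needed to
open a channel of radius $\delta$ along a smooth arc satisfies
$\log\log T_\delta\asymp1/\delta$. For a straight channel of length $\ell$,
transversal to the boundary, in a homogeneous planar mixture,
$\delta\log\log T_\delta\to\pi\ell/2$. The proofs combine a maximum principle for
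the time integral of the temperature with Runge approximation and a Carleman
inequality.
\end{abstract}

\section{Introduction}\label{s1}

Let $\Om\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$
boundary $\Gamma$. In terms of the enthalpy $y$ and the temperature
$\theta=\beta(y)$, the two-phase Stefan problem in $\Om$ reads
\begin{equation}\label{e1.1}
\begin{array}{ll}
y_t-\Delta\beta(y)=0&\text{in }Q=(0,T)\times\Om,\\[1mm]
\dn\beta(y)=u&\text{on }\Sigma=(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\text{in }\Om,
\end{array}
\end{equation}
where
\begin{equation}\label{e1.2}
\beta(r)=k_2(r-\rho)^+-k_1r^-.
\end{equation}
The conductivities $k_1,k_2$ and the latent heat $\rho$ are arbitrary positive
constants. We fix a nonempty open set $\Gamma_0\subset\Gamma$. A
\emph{controller} is a function $u\in L^\infty(\Sigma)$ which vanishes outside
$(0,T)\times\Gamma_0$. The material is ice where $y\le0$ and water where
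$y\ge\rho$. The two coexist, at the melting temperature, in the \emph{mushy region}
\begin{equation}\label{e1.3}
\sigma^u_t=\{x;\ 0<y(t,x)<\rho\}.
\end{equation}

Barbu \cite{Ba} proposed the problem of steering the mushy region to a given set
$\Om^*$ in the Hausdorff distance. His theorem concerns a uniformly parabolic
regularization of \eqref{e1.1} and the larger set
$\{-\mu\le y(T)\le\rho+\mu\}$, $\mu>0$. It states that this set can be made to
contain $\Om^*$, and it gives no upper bound for it. Other control results treat
a single sharp interface, in one dimension \cite{AFLS,BFS,KK} or after
linearization \cite{GM}. Approximate controllability of the final state in weak
norms, for nonlinearities which are linear at infinity, is studied in \cite{DR}.

For \eqref{e1.1} itself, the mushy region cannot grow \cite{RB,GZ}. The problem
is therefore meaningful only if mush is present initially, and we assume that
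\begin{equation}\label{e1.4}
\kappa\le y_0\le\rho-\kappa\quad\text{a.e. in }\Om,\text{ for some }\kappa\in(0,1].
\end{equation}
Under a gap condition of this kind, Paiano and Velichkov \cite{PV} bound the
distance over which an uncontrolled solution invades the mush. We ask the
following question.
\begin{quote}\it
Which parts of the mush can a controller spare while it removes the rest, and how
long does this take?
\end{quote}
A part of the mush is lost for good as soon as its temperature leaves zero. This
is thus a constraint on the whole trajectory, about which weak approximation of
the final state says nothing. Under \eqref{e1.4} we obtain the following answer
(Theorems \ref{t3.1} and \ref{t4.1}).
\begin{quote}\it
A compact set $K$ can be spared, and all the mush outside an arbitrary
neighbourhood of $K$ removed, if and only if every component of $\Ob\setminus K$
meets $\Gamma_0$. This can be done in any time $T>0$, or with $|u|\le1$ in a long
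time. With $|u|\le1$, the time needed to open a channel of radius $\delta$ along a
smooth arc is doubly exponential in $1/\delta$.
\end{quote}
In particular, under \eqref{e1.4} the problem of \cite{Ba} is solvable with
arbitrarily small error for every nonempty measurable target, without
regularization (Corollary \ref{c3.2}). It is not always exactly solvable by a
bounded controller (Remark \ref{r4.5}). For a straight channel of length $\ell$,
transversal to $\Gamma$, with $d=2$ and $y_0$ constant, the minimal time is
$$
\exp\exp\Big(\frac{\pi\ell}{2\delta}\,(1+o(1))\Big),
$$
whatever the values of $k_1$, $k_2$, $\rho$ and $y_0$.

We work with the freezing index $w=\int_0^t\theta\,ds$ of Duvaut \cite{Du}. Its
equation is stable in the maximum norm, however large the solution is. Moreover,
$w$ vanishes inside any part of the mush where it stays small. Hence approximate
solutions suffice to meet the constraint exactly (Section \ref{s2}). We build
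them with classical tools: the duality argument of Lax \cite{La} and Malgrange,
Runge's pole shifting, and Carleman's device of weighting the Cauchy kernel by an
exponential. Short times are reached because the cost of a potential of size
$\lambda$ in an elliptic Carleman inequality is $\exp(C\lambda^{2/3})$, and
$2/3<1$; see \cite{Me} for this exponent.

\bigskip\noindent{\bf Notations.} The norm of $L^p(\Om)$ is $|\cdot|_p$, and
$V=H^1(\Om)$ has dual $V'$. We set $k_*=\min\{k_1,k_2\}$ and
$k^*=\max\{k_1,k_2\}$. For $A\subset\R^d$, we write $\one_A$ for its
characteristic function, $|A|$ for its measure and
$A_r=\{x;\ \dist(x,A)<r\}$. Open balls are denoted $B_r(x)$. We fix
$\psi\in C^\infty(\Ob)$ with $\psi\ge0$ and $\dn\psi=1$ on $\Gamma$. Positive
constants $c,C$ may change from line to line. The Neumann heat semigroup in $\Om$
is $P_t$, and its kernel satisfies (see \cite{GS})
\begin{equation}\label{e1.5}
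c\,t^{-d/2}e^{-C|x-x'|^2/t}\le P_t(x,x')\le C\,t^{-d/2}e^{-c|x-x'|^2/t},
\quad 0<t\le1.
\end{equation}

\section{The freezing index and the mushy region}\label{s2}

In this section $y_0\in L^\infty(\Om)$, and \eqref{e1.4} is assumed only where
stated.

\begin{definition}\label{d2.1}
A weak solution to \eqref{e1.1} is a function
$y\in L^\infty(Q)\cap C([0,T];L^1(\Om))\cap W^{1,2}([0,T];V')$ with $y(0)=y_0$,
$\theta=\beta(y)\in L^2(0,T;V)$ and
$$
\frac d{dt}\int_\Om yv\,dx+\int_\Om\nabla\theta\cdot\nabla v\,dx=\int_\Gamma uv,
\quad\forall v\in V,\ \text{a.e. }t\in(0,T).
$$
\end{definition}

We use the following standard facts (see \cite{CL,Da,Vi}). For each controller
there is a unique weak solution. It depends continuously in $C([0,T];L^1(\Om))$
on $u$ in the norm of $L^1(\Sigma)$. If $u$ does not depend on $t$, it is the
limit of the implicit Euler scheme in $L^1(\Om)$, uniformly in $t$.

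The freezing index $w(t)=\int_0^t\theta(s)\,ds$ satisfies $\Delta w=y-y_0$, and so
\begin{equation}\label{e2.1}
w_t=\beta(y_0+\Delta w),\qquad\dn w(t)=\int_0^tu(s)\,ds,\qquad w(0)=0.
\end{equation}
Let $\mathcal W$ be the class of all $v\in C([0,T]\times\Ob)$ with
$v_t,\Delta v\in L^\infty(Q)$ such that, for every $t$, $v(t)\in V$ and
$\dn v(t)\in L^\infty(\Gamma)$ in the sense of Green's formula. By elliptic
regularity, $w\in\mathcal W$. Also, the second spatial derivatives of a function
in $\mathcal W$ belong to $L^p((0,T)\times O')$ for all $p<\infty$ and
$O'\Subset\Om$.

\begin{lemma}\label{l2.2}
Let $O$ be relatively open in $\Ob$, and let $v\in\mathcal W$ satisfy
$$
v_t\le k^*(\Delta v)^+\ \text{ a.e. in }(0,T)\times O,\qquad
\dn v(t)\le0\ \text{ on }O\cap\Gamma\text{ for all }t.
$$
If $v\le0$ on $\{0\}\times O$ and on $[0,T]\times(\overline O\setminus O)$, then
$v\le0$ in $[0,T]\times O$.
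\end{lemma}

\begin{proof}
The function $v_\ep=v-\ep(\psi+k^*|\Delta\psi|_\infty t)$ satisfies the same
hypotheses, with $\dn v_\ep\le-\ep$. Suppose that its maximum over
$[0,T]\times\overline O$ is positive.

Assume first that it is attained at $(t_0,x_0)$ with $x_0\in O\cap\Gamma$. Let
$\varrho=\dist(\cdot,\Gamma)$ and
$$
g=v_\ep(t_0)-\tfrac\ep2\varrho+A\varrho^2-|x-x_0|^2.
$$
If $A$ is large, then near $x_0$ we have $\Delta g\ge0$ and $\dn g\le0$, and $g$
has a strict local maximum at $x_0$. Take $m$ slightly smaller than $g(x_0)$.
Green's formula with the localized test function $(g-m)^+$ gives
$\nabla(g-m)^+=0$, which is absurd.

Hence there is an open set $O'\Subset O\cap\Om$ such that the maximum of $v_\ep$
over the closure of $Q'=(0,T)\times O'$ exceeds its maximum over the parabolic
boundary $\pa_pQ'$. The Krylov--Tso inequality \cite{Ts}, valid for continuous
functions in $W^{2,1}_{d+1}$, states that
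$$
\sup_{Q'}v_\ep\le\sup_{\pa_pQ'}v_\ep+C\Big(\int_{Q'\cap\{D^2v_\ep\le0\}}
(\pa_tv_\ep)^+\,|\det D^2v_\ep|\Big)^{1/(d+1)}.
$$
The integral vanishes, since $\pa_tv_\ep\le0$ wherever $\Delta v_\ep\le0$. This
contradiction shows that $v_\ep\le0$, and we let $\ep\to0$.
\end{proof}

\begin{proposition}\label{p2.3}
Let $\hw\in\mathcal W$ with $\hw(0)=0$, let $z=z(x)\ge0$ belong to $\mathcal W$,
and let $e_0\ge0$ be a constant. Assume that $|\dn\hw-\dn w|\le\dn z$ on $\Gamma$
for all $t$ and that, a.e. in $Q$,
\begin{equation}\label{e2.2}
\beta(y_0+\Delta\hw+\Delta z)-e_0\le\hw_t\le\beta(y_0+\Delta\hw-\Delta z)+e_0.
\end{equation}
Then $|w-\hw|\le z+e_0t$ in $[0,T]\times\Ob$.
\end{proposition}

\begin{proof}
Since $\beta(r)-\beta(r')\le k^*(r-r')^+$, both functions $\pm(w-\hw)-z-e_0t$
satisfy the hypotheses of Lemma \ref{l2.2} with $O=\Ob$.
\end{proof}

The next statement is a two-sided form of the nondegeneracy property familiar
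from the obstacle problem.

\begin{proposition}\label{p2.4}
There is $c_0=c_0(\Om)>0$ with the following property. Let $x_0\in\Ob$,
$0<r\le1$ and $O=B_r(x_0)\cap\Ob$. Assume that $\kappa\le y_0\le\rho-\kappa$ in
$O$, that $u=0$ on $(0,T)\times(O\cap\Gamma)$, and that
$$
|w|\le c_0\kappa r^2\quad\text{in }[0,T]\times O.
$$
Then $w(t,x_0)=0$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
There is a smooth $q:\Ob\to[0,1]$ such that
\begin{equation}\label{e2.3}
q=0\text{ near }x_0,\quad q=1\text{ outside }O,\quad\dn q=0,\quad
|\Delta q|\le(c_0r^2)^{-1}.
\end{equation}
Indeed, if $\dist(x_0,\Gamma)\ge cr$, take for $1-q$ a radial cut-off function
supported in $\Om$. Otherwise take a product of cut-off functions at scale $cr$
in boundary normal coordinates, with the normal factor constant near $\Gamma$.
As $\beta(y_0\pm c_0\kappa r^2\Delta q)=0$ in $O$, Lemma \ref{l2.2} applies to
$\pm w-c_0\kappa r^2q$.
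\end{proof}

We say that a compact set $K\subset\Ob$ \emph{has no holes} if every component of
$\Ob\setminus K$ meets $\Gamma_0$. An intersection of sets without holes has no
holes.

\begin{proposition}\label{p2.5}
Assume \eqref{e1.4}. Up to a null set, the mushy region \eqref{e1.3} is the
compact set
\begin{equation}\label{e2.4}
\sigma^u_t=\{x\in\Ob;\ w(s,x)=0,\ \forall s\in[0,t]\}.
\end{equation}
This set has no holes, and $y(t)=y_0$ a.e. on it.
\end{proposition}

From now on, $\sigma^u_t$ denotes the representative \eqref{e2.4}.

\begin{proof}
We have $y(t)-y_0=\Delta w(t)=0$ a.e. on $\{w(t)=0\}$, which gives one inclusion.
The other follows from the monotonicity property of \cite{RB,GZ}, which we check
for our boundary condition. In the implicit scheme
$y^{n+1}-\tau\Delta\theta^{n+1}=y^n$, $\theta^{n+1}=\beta(y^{n+1})$, we have
$\theta^{n+1}\in H^2_{\rm loc}(\Om)$. Hence $y^{n+1}=y^n$ a.e. on
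$\{\theta^{n+1}=0\}$. The identity
$$
\big(\min\{y(t),\rho-y(t)\}\big)^+\,|y(t)-y(s)|=0\ \text{ a.e. in }\Om,\quad s\le t,
$$
therefore holds for the scheme. It is stable under $L^1$ convergence, so it holds
for controllers which are piecewise constant in time, and then for all
controllers. By Fubini's theorem, $\theta(\cdot,x)=0$ a.e. in $(0,t)$ for almost
every $x$ in the set \eqref{e1.3}.

Finally, let $O$ be a component of $\Ob\setminus\sigma^u_t$ which misses
$\Gamma_0$. Then $\overline O\setminus O\subset\sigma^u_t$. As $\beta(y_0)=0$,
Lemma \ref{l2.2} applies to $\pm w$ and gives $w=0$ in $[0,t]\times O$, a
contradiction.
\end{proof}

\section{The controllability result}\label{s3}

\begin{theorem}\label{t3.1}
Assume \eqref{e1.4}. Let $T>0$ and let $K\subset\Ob$ be compact and nonempty. The
following conditions are equivalent.
\begin{itemize}
\item[\rm(i)] $K$ has no holes.
\item[\rm(ii)] For each $\ep>0$ there is a controller $u$ such that
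$K\subset\sigma^u_T\subset K_\ep$.
\item[\rm(iii)] There is a function $u$, which is a controller on $(0,t)$ for
every $t<T$, such that $\bigcap_{t<T}\sigma^u_t=K$.
\item[\rm(iv)] For each $\ep>0$ there are $T'>0$ and a controller $u$ on $(0,T')$
such that $|u|\le1$ and $K\subset\sigma^u_{T'}\subset K_\ep$.
\end{itemize}
\end{theorem}

Since $d\ge2$, a finite union of disjoint closed balls contained in $\Om$ has no
holes. By Vitali's covering theorem, such unions approximate every nonempty
measurable subset of $\Om$, both in measure and in the Hausdorff distance. Thus
(ii) gives the following.

\begin{corollary}\label{c3.2}
Assume \eqref{e1.4}. For all $T,\ep>0$ and every nonempty measurable
$\Om^*\subset\Om$, there is a controller $u$ such that
$$
\dist_H(\sigma^u_T,\Om^*)<\ep\quad\text{and}\quad|\sigma^u_T\,\triangle\,\Om^*|<\ep.
$$
\end{corollary}

\noindent{\bf Proof of Theorem \ref{t3.1}.} Each of (ii)--(iv) represents $K$ as
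an intersection of mushy regions, and so implies (i) by Proposition \ref{p2.5}.
If (iii) holds, then by compactness $\sigma^u_t\subset K_\ep$ for some $t<T$. As
$y_0$ is stationary for the zero controller, delaying $u$ by $T-t$ gives (ii).

It remains to deduce (iii) and (iv) from (i), which we now assume. An \emph{exit
arc} is a compact polygonal arc which avoids $K\cup(\Gamma\setminus\Gamma_0)$ and
ends outside $\Ob$. By (i) and the smoothness of $\Gamma$, an exit arc starts at
each point of $\Om\setminus K$. Since $d\ge2$, it can be chosen to avoid any other
given point.

Let $b(r)=r^+/k_2-r^-/k_1$. This function is positively homogeneous, and
$|\beta-b^{-1}|\le k^*\rho$. If $\Delta\phi=\lambda b(\phi)$ and $\lambda>0$, then
$e^{\lambda t}\phi$ solves the equation in \eqref{e2.1} up to a bounded error. We
first construct suitable profiles $\phi$.

\begin{lemma}\label{l3.3}
Let $x_0\in\Ob\setminus K$. There are $r>0$, a neighbourhood $U$ of $x_0$ in
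$\Ob$ and, for all large $\lambda$, functions $\phi=\phi_\lambda\in C^1(\Ob)$ such
that
$$
\phi\ge1\text{ in }U,\qquad\dn\phi=0\text{ on }(\Gamma\setminus\Gamma_0)\cup
(\Gamma\cap K_r),\qquad|\phi|_\infty\le e^{C\lambda^{3/4}},
$$
and such that, as $\lambda\to\infty$,
$$
\sup_{K_r\cap\Ob}|\phi|\to0,\qquad|\Delta\phi-\lambda b(\phi)|_\infty\to0.
$$
\end{lemma}

\begin{proof}
$1^\circ$. \emph{An interior source.} Let $4r=\dist(x_0,K)$ and $0<\eta<r$. Let
$B$ be a closed ball in $(\Om\cap B_\eta(x_0))\setminus\{x_0\}$, and set
$$
\phi_1=\int_0^\infty e^{-\lambda t/k_2}P_t\one_B\,dt.
$$
By \eqref{e1.5}, there are $c_1,C_1>0$, depending only on $\Om$ and $k_2$, such
that for large $\lambda$
$$
\phi_1\le e^{-2c_1r\sqrt\lambda}\ \text{ in }K_r,\qquad
\phi_1\ge e^{-C_1\eta\sqrt\lambda}\ \text{ in }B_\eta(x_0).
$$
(For the lower bound, keep the times $\eta\le t\sqrt\lambda\le2\eta$.) Fix
$\eta\le c_1r/C_1$, and let $A=e^{c_1r\sqrt\lambda}$ and $\phi_0=A\phi_1$. Then
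$0\le\phi_0\le A$, $\phi_0\ge1$ in $B_\eta(x_0)$, $\phi_0\le1/A$ in $K_r$, and
\begin{equation}\label{e3.1}
\Delta\phi_0=\lambda b(\phi_0)-A\one_B,\qquad\dn\phi_0=0.
\end{equation}

$2^\circ$. \emph{Removal of the source.} Using an exit arc, choose a smooth
bounded connected open set $G\subset\R^d$ which contains $B$ and a closed ball
$\omega$ lying outside $\Ob$, and whose closure avoids
$K\cup\{x_0\}\cup(\Gamma\setminus\Gamma_0)$. Keeping $\phi_0$ unchanged, decrease
$r$ so that $K_r\cap\overline G=\emptyset$. Let
$U=(B_\eta(x_0)\cap\Ob)\setminus\overline G$ and $G'=G\setminus\omega$.

By the lemma of Fursikov and Imanuvilov \cite[Lemma 1.1]{FI} (see also \cite{Co}),
there is a smooth function $\psi_0$, positive in $G$ and zero on $\pa G$, whose
critical points all lie in the interior of $\omega$. For $m$ large, the weight
$\varphi=e^{m\psi_0}$ satisfies H\"ormander's Carleman inequality (see
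\cite[Section 3]{LL})
\begin{equation}\label{e3.2}
s^{3/2}\|e^{s\varphi}v\|_{L^2}\le C\|e^{s\varphi}\Delta v\|_{L^2},\quad
\forall v\in C_0^\infty(G'),\ s\ge s_0.
\end{equation}
After subtracting a constant from $\varphi$, we have $\varphi\ge c>0$ on $B$ and
$\varphi\le-c$ on a thin open collar $E\subset G'$ of $\pa G$.

Let $X=L^2(G';e^{-2s\varphi}dx)$. By \eqref{e3.2} and the Riesz theorem, applied
to the functional $\Delta v\mapsto\int fv$, there is a linear operator $S:X\to X$
with $\Delta Sf=f$ in $G'$ and $\|S\|\le Cs^{-3/2}$. Take $s=\lambda^{3/4}$. The map
$$
R\mapsto S\big[A\one_B+\lambda\one_\Om\,(b(\phi_0+R)-b(\phi_0))\big]
$$
has Lipschitz constant at most $C\lambda^{-1/8}$ on $X$. For large $\lambda$ it
has a fixed point $R$, and $\|R\|_X\le CAe^{-cs}\le1$. Hence
$$
\|R\|_{L^2(G')}\le e^{Cs},\qquad\|R\|_{L^2(E)}\le e^{-cs},\qquad
|\Delta R|\le A\one_B+\lambda|R|/k_*.
$$
Interior estimates on balls of radius $\lambda^{-1/2}$ lose only a power of
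$\lambda$. For large $\lambda$ they bound $|R|+|\nabla R|$ by $e^{Cs}$ on any
fixed compact subset of $G'$, and by $e^{-cs/2}$ on any fixed compact subset
of $E$.

Take $\zeta\in C_0^\infty(G)$ equal to $1$ near $G\setminus E$, and let
$\phi=\phi_0+\zeta R$ in $\Ob$. By \eqref{e3.1}, $\Delta\phi-\lambda b(\phi)$
vanishes outside a fixed compact subset of $E$, and on that subset it is
$O(\lambda e^{-cs/2})$. The other assertions hold because $\phi=\phi_0$ outside
the support of $\zeta$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t3.1} (continued).}
\emph{Proof of} (iii). Let $x_0,U,r,\phi$ be as in Lemma \ref{l3.3}. Consider
\eqref{e1.1} with any initial state $y^0\in L^\infty(\Om)$ which equals $y_0$ in
$K_{r'}\cap\Om$, where $0<r'\le\min\{r,1\}$. On a short interval $[0,\tau]$ set
$$
\hw=a(t)\phi,\qquad a(t)=e^{\lambda(t-\tau)}-e^{-\lambda\tau},\qquad
u=a'(t)\,\dn\phi.
$$
Since $0\le a\le1$, we have, uniformly as $\lambda\to\infty$ with $\tau$ fixed,
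$$
\Delta\hw=b(\lambda a\phi)+o(1),\qquad
\hw_t=\lambda a\phi+\lambda e^{-\lambda\tau}\phi=\lambda a\phi+o(1).
$$
Thus, for large $\lambda$, \eqref{e2.2} holds for $y^0$ with $z=0$ and
$e_0=k^*(|y^0|_\infty+\rho)+1$, and so $|w-\hw|\le e_0\tau$. Choose first $\tau$
so small that
$$
2e_0\tau\le\min\{1/2,\ c_0\kappa(r'/2)^2\},
$$
and then $\lambda$ large. We get $w(\tau)>0$ in $U$ and
$|w|\le c_0\kappa(r'/2)^2$ in $K_{r'}$. By Proposition \ref{p2.4}, $w=0$ in
$K_{r'/2}$ throughout $[0,\tau]$. The final state is again bounded and equal to
$y_0$ near $K$, so this step can be repeated.

The set $U$ does not depend on $y^0$ or $r'$. Cover $\Ob\setminus K$ by a sequence
of such sets $U_j$, and perform the corresponding steps in succession, with
durations $\tau_j\le2^{-j}T$, after waiting for the time $T-\sum_{j\ge1}\tau_j$.
The freezing index of the resulting solution vanishes on $K$ at all times. At each
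point of $U_j$ it increases strictly over the $j$th step, and so it is not
identically zero there. This proves (iii).

\medskip\noindent\emph{Proof of} (iv). We melt the whole body slowly, cut this
solution off near $K$, and cancel the cut-off error within a set of small measure.

$1^\circ$. \emph{The geometry.} We may assume that the compact set
$K'=\Ob\setminus K_\ep$ is nonempty. A finite product of functions \eqref{e2.3}
gives a smooth $q$ with $\dn q=0$, $q=0$ near $K$ and $q=1$ on $K'$. Let
$q_0\in(0,1)$ be a regular value of $q$. Then $\{q=q_0\}$ is a compact
hypersurface, orthogonal to $\Gamma$, with finitely many components. Call a
\emph{system} a union of exit arcs, one starting at a point of $\Om$ on each
component. Each point of $K'$ is avoided by some system. Hence there are systems
$\gamma^1,\dots,\gamma^m$ such that $K'\cap\bigcap_i\gamma^i=\emptyset$.

Fix $r\le1$ such that $q=0$ on $K_{2r}\cap\Ob$ and $K_{2r}$ misses all the
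$\gamma^i$. Fix also a ball $B\subset K_r\cap\Om$. For small $\eta>0$, let
$$
G^i=\{x\in\Om;\ |q-q_0|<\eta\}\cup(\gamma^i)_\eta,\qquad G=\Om\cap\bigcup_iG^i.
$$
These sets avoid $K_r$ and $\Gamma\setminus\Gamma_0$, we have
$K'\cap\bigcap_iG^i=\emptyset$, and $|G|\to0$ as $\eta\to0$. The flow of
$\nabla q$, which is tangent to $\Gamma$, shows that every component of $G^i$
contains an exit arc. It follows that
\begin{equation}\label{e3.3}
\{\Delta R;\ R\in C_0^\infty(G^i)\}\ \text{ is dense in }L^{d+1}(G^i\cap\Om).
\end{equation}
Indeed, an element of the annihilator, extended by zero, is harmonic in $G^i$ and
vanishes in $G^i\setminus\Ob$. It is therefore zero.

$2^\circ$. \emph{The approximate solution.} For $s\ge0$, let $v_s$ minimize
$$
\int_\Om\Big(\tfrac12|\nabla v|^2+(\rho-y_0)v+\tfrac12\one_B(v-s)^2\Big)dx
\quad\text{over }\{v\in V;\ v\ge0\}.
$$
This is a coercive obstacle problem with bounded data (see \cite{KS}). Thus $v_s$
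is bounded in $W^{2,d+1}(\Om)$ for bounded $s$, and
$$
v_0=0,\qquad\dn v_s=0,\qquad
\Delta v_s=(\rho-y_0)\one_{\{v_s>0\}}\ \text{ outside }B.
$$
The comparison principle gives $0\le v_{s'}-v_s\le s'-s$ for $s\le s'$. Comparison
with the unconstrained minimizer gives $v_s\ge s-C$. In particular, $s\mapsto v_s$
is continuous into $C^1(\Ob)$.

Let $\zeta\in[0,1]$ be a smooth function of $q$, equal to $0$ for
$q\le q_0-\eta/2$ and to $1$ for $q\ge q_0+\eta/2$. The function
$g_s=\Delta(\zeta v_s)-\zeta\Delta v_s$ vanishes outside $\{|q-q_0|<\eta\}$.
Choose nodes $0=s_0<\dots<s_n$ such that $v_{s_j}\ge1$ at the last $m$ nodes, and
$|g_s-g_{s'}|_\infty\le1$ whenever $s,s'\in[s_{j-1},s_j]$. Set $R_0=0$. For
$j\ge1$, use \eqref{e3.3} to choose $R_{s_j}\in C_0^\infty(G^i)$, where
$i\equiv j$ (mod $m$), so that
$$
F=\sum_j|\Delta R_{s_j}+g_{s_j}|\quad\text{satisfies}\quad|F|_{d+1}\le\eta.
$$
Interpolate $R_s$ linearly between the nodes. For small $\tau>0$, define
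$$
\hw(t)=\zeta v_{\tau t}+R_{\tau t},\qquad u=\pa_t\dn R_{\tau t},\qquad
0\le t\le T'=s_n/\tau.
$$
Then $\dn\hw=\dn w$ and $|\Delta\hw|\le\rho+1+F$. We take $\tau$ so small that
$|u|\le1$ and $|\hw_t|\le k_*\eta$.

$3^\circ$. \emph{Comparison.} Let $f=\eta+(2\rho+2+F)\one_G$, and let $z$ solve
$$
-\Delta z=f-\frac{|f|_1}{|B|}\one_B,\qquad\dn z=0,\qquad\min z=0.
$$
As $\eta\to0$ we have $|f|_{d+1}\to0$. Hence $|z|_\infty\to0$, and
$|\Delta z|\le\kappa$ outside $G$ for small $\eta$. We check \eqref{e2.2} with
$e_0=0$ in three cases.
\begin{itemize}
\item In $G$, the left-hand side is at most $\beta(-1)=-k_1$, and the right-hand
side is at least $\beta(\rho+1)=k_2$.
\item Outside $G$, where $\zeta v_{\tau t}>0$, we have $y_0+\Delta\hw=\rho$ and
$\Delta z=-\eta$. Then \eqref{e2.2} reads $0\le\hw_t\le k_2\eta$.
\item Almost everywhere else, $\hw_t=\Delta\hw=0$ and both sides vanish.
\end{itemize}
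Thus $|w-\hw|\le z$. Since $\hw=0$ in $K_r$, Proposition \ref{p2.4} gives
$K\subset\sigma^u_{T'}$ for small $\eta$. If $x\in K'$, then $R_{s_j}(x)=0$ at one
of the last $m$ nodes, and so $w(s_j/\tau,x)\ge1-|z|_\infty>0$. Hence
$\sigma^u_{T'}\subset K_\ep$.\hfill$\Box$

\section{The minimal time}\label{s4}

We now estimate the time in Theorem \ref{t3.1}(iv) for the basic operation of
opening a thin channel. Let $\gamma$ be a smooth embedded compact arc which joins
a point $x^*\in\Om$ to a point outside $\Ob$ and meets $\Gamma$ only in
$\Gamma_0$. Let $T_\delta$ be the infimum of all $T$ for which there is a
controller such that
\begin{equation}\label{e4.1}
|u|\le1,\qquad x^*\notin\sigma^u_T,\qquad\Ob\setminus\gamma_\delta\subset\sigma^u_T.
\end{equation}
By Proposition \ref{p2.5}, $x^*$ is then joined to $\Gamma_0$, inside
$\gamma_\delta$, by a channel free of mush.

\begin{theorem}\label{t4.1}
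Assume \eqref{e1.4}.
\begin{itemize}
\item[\rm(a)] There are $c,C>0$ such that, for all small $\delta$,
$$
\exp\exp(c/\delta)\le T_\delta\le\exp\exp(C/\delta).
$$
\item[\rm(b)] Let $d=2$, let $y_0$ be constant, and let $\gamma$ be a segment
which meets $\Gamma$ once, transversally. If $\ell$ is the length of
$\gamma\cap\Om$, then
$$
\lim_{\delta\to0}\ \delta\log\log T_\delta=\frac{\pi\ell}2.
$$
\end{itemize}
\end{theorem}

In case (b) we identify $\R^2$ with $\mathbb C$ so that $x^*=0$ and
$\gamma\cap\Ob=[0,\ell]$. By transversality there is $C_0$ such that, for small
$\delta$, we have $\gamma_\delta\cap\Ob\subset\{x_1<\ell+C_0\delta\}$ and the
rectangle
$$
\mathcal R=(-\delta,\ell-C_0\delta)\times(-\delta,\delta)
$$
lies in $\Om$, at distance at least $\delta$ from $\Gamma$.

\medskip\noindent{\bf Proof of Theorem \ref{t4.1}.}
$1^\circ$. \emph{A priori estimates.} Let $u$ satisfy \eqref{e4.1}, and fix a
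closed ball $B\subset\Om\setminus\gamma$. For small $\delta$, $\theta=0$ on $B$.
Let $\Theta\in V$ vanish on $B$, be harmonic in $\Om\setminus B$ and satisfy
$\dn\Theta=1$. This function is bounded and nonnegative. Testing \eqref{e1.1} with
$(\theta-\Theta)^+=k_2(y-\rho-\Theta/k_2)^+$, which vanishes on $B$, we get
$$
\frac1{2k_2}\frac d{dt}|(\theta-\Theta)^+|_2^2+|\nabla(\theta-\Theta)^+|_2^2
=\int_\Gamma(u-1)(\theta-\Theta)^+\le0.
$$
Hence $\theta\le\Theta$, and likewise $\theta\ge-\Theta$. It follows that
\begin{equation}\label{e4.2}
|\Delta w|\le C,\qquad|w|\le CT,
\end{equation}
with $C$ independent of $T$, $u$ and $\delta$. Let
$2R=\min\{1,\dist(x^*,\Gamma)\}$ and
$$
m(s)=\max\{|w(t,x)|;\ 0\le t\le T,\ |x-x^*|\le s\}.
$$
Since $x^*\notin\sigma^u_T$, Proposition \ref{p2.4} gives
\begin{equation}\label{e4.3}
m(s)>c_0\kappa s^2,\quad0<s\le2R.
\end{equation}

$2^\circ$. \emph{The lower bound in} (a). Let $R\le s\le2R-6\delta$ and
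$|x-x^*|\le s$. As $\gamma$ is smooth and $\delta$ is small, there is $x'$ with
$|x-x'|\le2\delta$ and $\dist(x',\gamma)\ge2\delta$. Let $H$ be harmonic in
$B_{4\delta}(x')$ with the boundary values $w(t)$. Then $|H|\le m(s+6\delta)$, and
$|w(t)-H|\le C\delta^2$ by \eqref{e4.2}. In particular, $|H|\le C\delta^2$ in
$B_\delta(x')$, where $w=0$. The three spheres inequality gives
$$
\sup_{B_{2\delta}(x')}|H|\le C\Big(\sup_{B_\delta(x')}|H|\Big)^{1-\alpha}
\Big(\sup_{B_{4\delta}(x')}|H|\Big)^\alpha,\qquad\alpha=\alpha(d)\in(0,1).
$$
For $M(s)=m(s)/\delta^2$ we obtain $M(s)\le C+CM(s+6\delta)^\alpha$. Fix
$\alpha'\in(\alpha,1)$. By \eqref{e4.3}, $M(s)\ge c_0\kappa(R/\delta)^2$ is large,
and so $M(s)\le M(s+6\delta)^{\alpha'}$. Iterating this inequality
$\lfloor R/(6\delta)\rfloor$ times and using \eqref{e4.2}, we find
\begin{equation}\label{e4.4}
\log(CT/\delta^2)\ge\log M(2R)\ge e^{cR/\delta},
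\end{equation}
which is the required bound.

$3^\circ$. \emph{The lower bound in} (b). Fix a small $\ep>0$. The function $w$
vanishes on the horizontal sides of $\mathcal R$. By \eqref{e4.3}, there are
therefore $t$ and $x'\in\mathcal R$ with $x_1'\le\ep$ and
$|\nabla w(t,x')|\ge c_0\kappa\ep^2/\delta\ge4$. For this $t$, the function
$$
F(x)=\pa_1w-i\pa_2w-\frac1{2\pi}\int_\Om\frac{\Delta w(t,\xi)}{x-\xi}\,d\xi_1d\xi_2
$$
is holomorphic in $\Om$. The integral is $O(\sqrt\delta)$, because $\Delta w$ is
bounded and vanishes outside $\gamma_\delta$. Hence $|F(x')|\ge3$, and $|F|\le1$
on the horizontal sides and the left side of $\mathcal R$. On the right side,
$|F|\le C(T+1)/\delta$ by \eqref{e4.2} and the interior gradient estimate. The
harmonic measure of that side at $x'$ is at most $Ce^{-\pi(\ell-\ep)/(2\delta)}$.
As $\log^+|F|$ is subharmonic,
$$
1\le Ce^{-\pi(\ell-\ep)/(2\delta)}\log\big(C(T+1)/\delta\big).
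$$
Since $\ep$ is arbitrary, $\liminf\delta\log\log T_\delta\ge\pi\ell/2$.

\medskip
Both upper bounds use the following barrier.

\begin{lemma}\label{l4.2}
For small $a>0$ there is $z_a\in C^1(\Ob)$ such that $0\le z_a\le Ca^2$,
$\dn z_a=0$ and
$$
0\le\Delta z_a+(\rho+3)\one_{\gamma_a}\le\kappa\quad\text{a.e. in }\Om.
$$
\end{lemma}

\begin{proof}
For $A>0$ let $z_a=(\rho+3)\int_0^\infty e^{-t/(Aa)^2}P_t\one_{\gamma_a}\,dt$, so
that
$$
\Delta z_a+(\rho+3)\one_{\gamma_a}=z_a/(Aa)^2.
$$
Since $d\ge2$, we have $|\gamma_a\cap B_s(x)|\le Cas^{d-1}$ for all $x$ and $s$.
By \eqref{e1.5}, $P_t\one_{\gamma_a}\le Ca(1+t^{-1/2})$ for all $t>0$. Hence
$z_a/(Aa)^2\le C(a+1/A)$, and it suffices to fix $A$ large.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t4.1} (continued).}
$4^\circ$. \emph{The upper bound in} (a). Let $r=a/A$, where $a$ is small and
$A\ge16$ is a constant to be fixed. Choose points $p_0,\dots,p_n\in\gamma$, with
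$p_n$ the outer end of $\gamma$, such that
$$
n\le C/r,\qquad|p_{j+1}-p_j|\le r,\qquad|p_j-x^*|\ge5r=|p_0-x^*|.
$$
We start from the dipole
$$
H_0(x)=r^{d-1}\,\frac{(x-p_0)\cdot(x^*-p_0)}{5r\,|x-p_0|^d},
$$
for which $H_0(x^*)=5^{1-d}$ and $|H_0(x)|\le(r/|x-p_0|)^{d-1}$, and we shift its
pole along $\gamma$. Let $\eta=1/(An)$ and $m_0=1$.

Suppose that $H_j$ is harmonic outside $\{p_j\}$, vanishes at infinity, and is
bounded by $m_j\ge1$ outside $B_r(p_j)$. Expand it in exterior spherical harmonics
about $p_{j+1}$. The term of order $i$ is homogeneous of degree $2-d-i$, and is
bounded by $C(1+i)^dm_j$ on $\pa B_{2r}(p_{j+1})$. If $H_{j+1}$ is the sum of the
terms of order at most $N$, then
$$
\begin{array}{ll}
|H_{j+1}-H_j|\le C2^{-N/2}m_j&\text{outside }B_{4r}(p_{j+1}),\\[1mm]
|H_{j+1}|\le C4^Nm_j&\text{outside }B_r(p_{j+1}).
\end{array}
$$
Take the least $N$ for which the first bound is at most $\eta$. We may then define
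$m_{j+1}$ by $m_{j+1}/\eta=C(m_j/\eta)^5$, which gives
$\log m_n\le5^n\log(C/\eta)$.

The function $H=H_n$ is harmonic near $\Ob$. It satisfies $H(x^*)\ge5^{1-d}-1/A$,
and $|H|\le5/A$ outside $\gamma_{a/4}$. Let $\zeta\in C_0^\infty(\gamma_a)$ be a
cut-off function at scale $a$, equal to $1$ in $\gamma_{a/2}$. By the gradient
estimate for $H$, there is $c_2>0$, independent of $A$ and $a$, such that
$F=c_2Aa^2\zeta H$ satisfies $|\Delta F|\le1$ in $\Om$. Fix $A$ so large that
$F(x^*)>\max z_a$ for all small $a$. Set
$$
T=(1+1/k_*)\|F\|_{C^1(\Ob)},\qquad\hw=tF/T,\qquad u=\dn F/T.
$$
Then $T\le\exp\exp(C/a)$, $|u|\le1$ and $|\hw_t|\le k_*$.

Inequalities \eqref{e2.2} hold with $z=z_a$ and $e_0=0$. Indeed, in $\gamma_a$ we
have $\Delta z_a\le-\rho-2$, so the left-hand side is at most $-k_1$ and the
right-hand side is at least $k_2$. Outside $\gamma_a$ all three terms vanish.
Therefore $w(T,x^*)>0$, and $|w|\le Ca^2$ outside $\gamma_a$. If $a=c\delta$ with
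$c$ small, Proposition \ref{p2.4} with radius $\delta/2$ applies at each point of
$\Ob\setminus\gamma_\delta$. This gives \eqref{e4.1} and proves (a).

\medskip
In $4^\circ$ the channel is wider than the support of $\hw$ by a constant factor,
because nothing is known about the phases inside that support. To remove this
factor we use a travelling wave in which ice and water alternate in thin stripes,
so that the mean enthalpy is known to be $\rho/2$. The wave occupies the finger
$$
D=\{\xi=\xi_1+i\xi_2;\ |\xi_2|<\pi/2,\ \re e^\xi>1\}.
$$

\begin{lemma}\label{l4.3}
Let $y_0\in(0,\rho)$ be a constant and let $0<\ep<1/2$. For all large $L$, there
are a $C^1$ function $W$ and a continuous function $p$ on $\{\xi_1<L+1\}$ such
that $W(\ep)\ge1$ and
\begin{align}
&W=0&&\text{if }\xi_1\le-\ep\text{ or }|\xi_2|\ge\pi/2+\ep,\label{e4.5}\\
&y_0+\Delta W=\rho\one_{\{p>0\}},\ \ |\pa_1W-p|\le CL^{-2}&&\text{a.e. in }D,
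\label{e4.6}\\
&|\Delta W|+|\pa_1W|\le CL^{-2}&&\text{a.e. outside }D.\label{e4.7}
\end{align}
Moreover, on $\{\xi_1\le L\}$, both $|p|$ and $\|\nabla W\|_{C^{1/2}}$ are at most
$M=\exp(CL^{40}e^L)$. The constant $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
Let $N=L^{40}$ and $g(\xi)=\exp(N(e^\xi-1))$. In the strip $|\xi_2|<\pi$, we have
$|g|>1$ exactly on $D$. The change of variable $\xi\mapsto e^\xi$ gives
$\int_D|g|^{-1}\le\pi/N$. Define
$$
f(\xi)=g(\xi)\Big(N^{-1/4}+\frac{\rho/2-y_0}{2\pi}
\int_D\frac{d\xi_1'd\xi_2'}{g(\xi')(\xi-\xi')}\Big),\qquad p=\re f.
$$
Splitting the integral at $|\xi-\xi'|=N^{-1/2}$ shows that it is $O(N^{-1/2})$.
Thus $f$ is continuous and, uniformly in $\xi$,
\begin{equation}\label{e4.8}
f=N^{-1/4}g\,\big(1+O(N^{-1/4})\big),\qquad2\bar\pa f=(\rho/2-y_0)\one_D.
\end{equation}
As $\bar\pa f$ is real, there is a real $C^1$ function $W_0$ with
$$
\pa_1W_0-i\pa_2W_0=f,\qquad\Delta W_0=(\rho/2-y_0)\one_D,\qquad W_0(-1)=0.
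$$
On $E=([-1,L+1]\times[-3,3])\setminus D$ we have $|\nabla W_0|\le2L^{-10}$. Each
point of $E$ is joined to $-1$ within $E$ by a horizontal and a vertical segment,
so $|W_0|\le CL^{-9}$ on $E$.

It remains to correct the Laplacian by
$$
J=\big(\rho\one_{\{p>0\}}-\rho/2\big)\one_D\,\chi,
$$
where $\chi=\chi(\xi_1)\ge0$ is a cut-off function at unit scale, equal to $1$ for
$\xi_1\le L+1$ and to $0$ for $\xi_1\ge L+2$. We claim that
\begin{equation}\label{e4.9}
\Big|\int J\varphi\Big|\le CL^{-9}\|\varphi\|_{W^{1,\infty}},\quad
\forall\varphi\in W^{1,\infty}(\R^2).
\end{equation}
Let $v=\im e^\xi$ and $X=e^{-\xi_1}(\sin\xi_2,\cos\xi_2)$, so that
$X\cdot\nabla v=1$. Let $\omega$ be $2\pi$-periodic, with mean zero and
$|\omega|\le1$, and let $\omega_1$ be its primitive vanishing at $0$. Then
$\omega(Nv)=N^{-1}X\cdot\nabla\big(\omega_1(Nv)\big)$. Since $e^{-\xi_1}$ is
integrable over $D$ and over $\pa D$, integration by parts gives
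\begin{equation}\label{e4.10}
\Big|\int_D\omega(Nv)\chi\varphi\Big|\le CN^{-1}\|\varphi\|_{W^{1,\infty}}.
\end{equation}
By \eqref{e4.8}, $p$ has the sign of $\cos Nv$ outside the set
$I=\{|\cos Nv|\le CN^{-1/4}\}$. Apply \eqref{e4.10} with $\varphi=1$ and with
$\omega$ equal to $\one_{\{|\cos|\le CN^{-1/4}\}}$ minus its mean. This gives
$\int_{D\cap I}\chi\le CLN^{-1/4}=CL^{-9}$. A second application, with
$\omega=\operatorname{sign}\cos$, proves \eqref{e4.9}.

Let $Z$ be the logarithmic potential of $J$, with a constant added so that
$Z(-1)=0$; thus $\Delta Z=J$. Split the kernel of $\nabla Z$ smoothly at the
radius $L^{-3}$. The inner part contributes at most $CL^{-3}$. The outer part has
$W^{1,\infty}$ norm at most $CL^6$, and so by \eqref{e4.9} it also contributes at
most $CL^{-3}$. Hence $|\nabla Z|\le CL^{-3}$ everywhere, and $|Z|\le CL^{-2}$
on $E$.

Take $W=\zeta(W_0+Z)$, where $\zeta$ is a fixed smooth function with bounded
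derivatives, equal to $1$ on $\{\xi_1\ge0,\ |\xi_2|\le\pi/2\}\supset D$ and to $0$
on the set in \eqref{e4.5}. Then \eqref{e4.5}--\eqref{e4.7} hold. On the real
segment $[0,\ep]$ we have $p\ge\frac12N^{-1/4}e^{N\xi_1}$, so $W(\ep)\ge1$ for
large $L$. Finally, $|f|\le\exp(CNe^L)$ for $\xi_1<L+1$ and $\Delta W$ is bounded,
so the last assertion follows from interior elliptic estimates.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t4.1} (concluded).}
$5^\circ$. \emph{The upper bound in} (b). Fix $\ep\in(0,1/2)$ and set
$$
h=\frac\delta{\pi/2+5\ep},\qquad L=\frac{\ell+C_0\delta}h+1,\qquad
\tau=\frac{\delta^6}{M^2},\qquad T=\frac{L+\ep}\tau.
$$
For $t\le T$, define
$$
\hw(t,x)=h^2W(\xi),\quad\xi=x/h-L+\tau t,\qquad\text{if }x\in\gamma_\delta\cap\Ob,
$$
and $\hw=0$ elsewhere in $\Ob$. Here $\xi_1<L$. By \eqref{e4.5}, $\hw$ vanishes
for $t\le0$ and outside $\gamma_{\delta-2\ep h}$. Thus $\hw\in\mathcal W$. Also,
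$\hw(T,0)\ge h^2$.

As $\dn\hw$ need not be Lipschitz in time, we take
$u(t)=\dn\hw(t)-\dn\hw(t-1)$. Then $\dn w(t)=\int_{t-1}^t\dn\hw\,ds$, and the
H\"older bound for $\nabla W$ gives
$$
|u|\le hM\tau^{1/2}\le\delta^3,\qquad|\dn w-\dn\hw|\le\delta^3.
$$
Let $z=\delta z_\delta+\delta^3\psi$. For small $\delta$ we have
$0\le z\le C\delta^3$, $\dn z=\delta^3$ and $|\Delta z|\le C\delta$, while
$\Delta z\le-\delta$ in $\gamma_\delta$.

We claim that \eqref{e2.2} holds with $e_0=Ch^2\tau L^{-2}$. At points where
$\xi\in D$, \eqref{e4.6} gives $|\hw_t-h^2\tau p|\le e_0$, and
$h^2\tau|p|\le k_*\delta$. There,
$$
\begin{array}{ll}
\beta(\rho+\Delta z)=0\le h^2\tau p\le k_2\delta\le\beta(\rho-\Delta z)
&\text{if }p>0,\\[1mm]
\beta(\Delta z)\le-k_1\delta\le h^2\tau p\le0=\beta(-\Delta z)&\text{if }p\le0.
\end{array}
$$
At almost all other points, \eqref{e4.7} gives $|\hw_t|\le e_0$ and
$|\Delta\hw|+|\Delta z|\le\kappa$, so that both values of $\beta$ vanish. This
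proves the claim, and Proposition \ref{p2.3} yields
$$
|w-\hw|\le C\delta^3+Ch^2/L\le C\delta^3.
$$
For small $\delta$ we get $w(T,0)>0$, and Proposition \ref{p2.4} with radius
$\ep h$ applies at each point of $\Ob\setminus\gamma_\delta$. Thus \eqref{e4.1}
holds. Since $\log\log T\le L+C\log L$, we conclude that
$$
\limsup_{\delta\to0}\ \delta\log\log T_\delta\le(\pi/2+5\ep)\ell.
$$
Letting $\ep\to0$ finishes the proof.\hfill$\Box$

\begin{remark}\label{r4.4}
Both heating and cooling are needed. If $u\ge0$ satisfies \eqref{e4.1}, then
$w\ge0$ by Lemma \ref{l2.2}. Harnack's inequality for the function $H$ of step
$2^\circ$ then gives $m(R)\le C\delta^2$. For small $\delta$ this contradicts
\eqref{e4.3}, whatever $T$ is. The same argument applies to $u\le0$.
\end{remark}

\begin{remark}\label{r4.5}
In Theorem \ref{t3.1}(ii) one cannot require $\sigma^u_T=K$. Let $\Ob\setminus K$
be a connected channel which meets $\Gamma_0$ and which coincides, near
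$0\in\Om$, with the cusp $\{(x_1,x');\ x_1>0,\ |x'|<x_1^2\}$. Then $K$ has no
holes. If $\sigma^u_T=K$ for a bounded controller, then \eqref{e4.2} holds with a
constant depending on the solution. Step $2^\circ$ applies with $x^*=(R,0)$,
$\delta=9R^2$ and the $x_1$-axis in place of $\gamma$. But \eqref{e4.4} is false
for small $R$.
\end{remark}

We do not know the sharp constant in Theorem \ref{t4.1} for $d\ge3$, for curved
arcs, or for nonconstant $y_0$.

\end{document}
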